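# Best Rank-One Approximation of Symmetric Tensors with Two Local Minimizers Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For orthogonally decomposable symmetric tensors of order 3, Cai, Liu and Wang classified the critical points of the rank-one least squares model and proved that gradient descent from an averaged initial guess finds the global minimizer. We show that, under standard complexity assumptions, no such guarantee holds for all tensors with the same kind of landscape. Finding the global minimizer is NP-hard under randomized reductions for tensors with exactly three real eigenvectors up to sign. These give two local minimizers and one strict saddle, as for an orthogonal tensor of rank two. Hardness persists when the gap between the minima and the constant in a global error bound are at least $n^{-\beta}$, where $n$ is the dimension and $\beta>0$ is fixed. Under the randomized exponential time hypothesis, the exponent of any polynomial running time must grow as these two parameters decrease. When both are constant and the tensor is nearly orthogonal, the problem is still as hard as recovering a rank-one tensor from arbitrary noise of small spectral norm. We also give a perturbation of size $O(1/n)$ that changes no critical point and defeats the averaged initialization.

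**AMS subject classifications:** 15A69, 68Q17, 90C26

**Key words:** Symmetric tensor, best rank-one approximation, optimization landscape, tensor eigenvectors, NP-hardness.

## 1 Introduction

The best rank-one approximation is the basic step of greedy methods for symmetric tensor decomposition. It is hard to compute in general, so guarantees rest on structural assumptions, and these are often explained through the landscape of the objective function. In this paper we ask whether a simple landscape is enough to find the global minimizer.

We first fix notation. For a symmetric tensor $\mathcal A$ of order 3 on $\mathbb R^n$, we write $\mathcal A(y)$, $\mathcal A(y,y)$ and $\mathcal A(y,y,y)$ for the matrix, vector and scalar obtained by contraction with $y$. The spectral norm is $\|\mathcal A\|=\max_{\|u\|=1}\mathcal A(u,u,u)$. By Banach's theorem, $\|\mathcal A(y)\|\le\|\mathcal A\|\|y\|$. A unit vector $u\in\mathbb R^n$ is a *real eigenvector* if $\mathcal A(u,u)=\lambda u$. The best rank-one approximation is found by minimizing

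$$f(z)=\frac16\|\mathcal A-z^{\otimes3}\|_F^2,\qquad \nabla f(z)=\|z\|^4z-\mathcal A(z,z).\tag{1.1}$$

We call $\mathcal A$ *orthogonal of rank $r$* if $\mathcal A=\sum_{i=1}^r\lambda_iu_i^{\otimes3}$ with orthonormal $u_i$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Cai, Liu and Wang [3] proved two results for such tensors.

The first describes the landscape. The function $f$ has exactly $r$ local minimizers and is strongly convex near each of them. Every other nonzero critical point is a strict saddle.

The second concerns the iteration

$$z_0=\frac1L\sum_{i=1}^L\big(w_i-n^2\nabla f(w_i)\big),\qquad z_{j+1}=z_j-\mu_j\nabla f(z_j),\tag{1.2}$$

where the $w_i$ are independent and uniform on the sphere of radius $n^{-1/2}$. Suppose that the gap

$$\delta=\frac{\lambda_1^2-\lambda_2^2}{3\lambda_1^2}\tag{1.3}$$

is positive and that $L\ge C_\delta n$. Then, for suitable step sizes, (1.2) converges linearly to the *global* minimizer with high probability.

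The critical points of orthogonal tensors were also studied in [1, 17], and Siu [18] determined the topology of their sublevel sets. For general tensors, Hillar and Lim [9], building on Nesterov [16], proved that the spectral norm and the best rank-one approximation are NP-hard. Further hardness results appear in [8, 14, 19]. These results do not bound the number of critical points of the hard instances. In tensor PCA [15], the landscape can have exponentially many spurious optima [2].

On the other side, Ge et al. [7] showed that a quantitative strict saddle property allows one to find a local minimizer efficiently, and Lasserre [13] studies cubic and quartic forms with benign landscapes. Furman et al. [6] show that a benign landscape can coexist with worst-case hardness for a different problem, the training of tree tensor networks. We know of no earlier hardness result for (1.1) with a bounded number of local minimizers.

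One might therefore hope that a few nondegenerate local minimizers and a gap always permit an initialization like (1.2). Our results rule this out in three ways.

1. For every fixed $r\ge2$, finding the global minimizer is NP-hard under randomized reductions for tensors with the same numbers and indices of critical points as an orthogonal tensor of rank $r$. The gap and an error bound constant may be taken to be at least $n^{-\beta}$. Under the randomized exponential time hypothesis (ETH), even a running time $C\cdot n^{O(1)}$, with $C$ depending on these two parameters, is impossible (Theorem 3.1). For $r=1$, gradient ascent on the sphere succeeds (Theorem 2.3).
2. With constant parameters, and arbitrarily near an orthogonal tensor, the problem remains as hard as recovering a rank-one tensor from noise of small spectral norm. Tensor PCA is a special case (Theorem 3.3).
3. Unconditionally, a perturbation of spectral norm $O(1/n)$ can leave every critical point unchanged and make (1.2) fail with probability $1-e^{-\Omega(L)}$ (Theorem 5.1).

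The main construction, in Section 4, has one known local minimizer, together with one better minimizer and one saddle for each $k$-clique of a given graph. It has no other nonzero critical point. Pairing a default solution with one solution per witness is an idea familiar from Nash equilibria [5], and representing a quartic by a cubic in more variables comes from [16]. The new step is to remove all the remaining critical points, with a quantitative bound.

## 2 Landscapes of orthogonal type

In this section we isolate the landscape properties of orthogonal tensors. It is convenient to work with

$$F(y)=\frac12\|y\|^2-\frac13\mathcal A(y,y,y),\qquad \nabla F(y)=y-\mathcal A(y,y).$$

Its critical set $\mathcal E$ consists of the idempotents of the algebra defined by $\mathcal A$, a standard device in the theory of nonassociative algebras [12]. The *index* of a critical point is the number of negative eigenvalues of its Hessian.

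For $z\ne0$, put $y=z/\|z\|^4$ and $u=z/\|z\|$. Then $\nabla F(y)=\|z\|^{-8}\nabla f(z)$, so the nonzero critical points of $f$ and $F$ correspond to each other. At such a point, $u$ is an eigenvector with eigenvalue $\lambda=\|z\|^3=1/\|y\|$, and

$$6F(y)=\|y\|^2,\qquad 6f(z)=\|\mathcal A\|_F^2-\lambda^2,\qquad \nabla^2f(z)=\|z\|^4\big(\nabla^2F(y)+4uu^T\big).\tag{2.1}$$

Since $\nabla^2F(y)u=-u$, the index of $z$ is one less than the index of $y$. Every eigenvector with positive eigenvalue arises in this way.

**Definition 2.1.** A tensor $\mathcal A$ is *$\tau$-regular* if $\mathcal E$ is finite and

$$\|\nabla F(y)\|\ge\tau\operatorname{dist}(y,\mathcal E)\qquad\text{for all }y\in\mathbb R^n.$$

It is of *type $r$* if $\mathcal E$ consists of $2^r$ nondegenerate points, exactly $\binom rj$ of which have index $j$ for each $j$.

For a tensor of type $r$, the function $f$ has $r$ local minimizers and $2^r-r-1$ strict saddles. Its only other critical point is the origin, which is not a minimizer. For $r\ge2$ we define $\delta$ by (1.3), using the two largest values of $\|z\|^3$ among the local minimizers.

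**Theorem 2.1 (Basic Properties).**

1. *An orthogonal tensor of rank $r$ is of type $r$ and is $\frac12$-regular.*
2. *Under direct sums, types add, and $\tau$-regularity of both summands is inherited.*
3. *Let $\mathcal A$ be $\tau$-regular. At a nonzero critical point $z^*$, all eigenvalues of $\nabla^2f(z^*)$ have modulus at least $\tau\|z^*\|^4$. If $z^*$ is a local minimizer and $\kappa=\|\mathcal A\|/\|z^*\|^3$, then, with absolute constants $c,C>0$,*
$$\tfrac\tau2\|z^*\|^4I\preceq\nabla^2f(z)\preceq C\kappa\|z^*\|^4I\qquad\text{for }\|z-z^*\|\le c\tau\kappa^{-1}\|z^*\|.$$

*Proof.* For an orthogonal tensor, extend the $u_i$ to an orthonormal basis. The components of $\nabla F$ are $y_i-\lambda_iy_i^2$ for $i\le r$ and $y_i$ otherwise. The critical points are $\sum_{i\in I}u_i/\lambda_i$, with index $|I|$. Moreover, $|y_i-\lambda_iy_i^2|\ge\frac12\operatorname{dist}(y_i,\{0,1/\lambda_i\})$. This proves 1.

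For a direct sum, $F$ is a sum of functions of separate variables. Indices, squared gradient norms and squared distances to $\mathcal E$ all add, which proves 2.

Letting $y$ approach a point of $\mathcal E$ in the error bound shows that the eigenvalues of $\nabla^2F$ there have modulus at least $\tau$. In particular $\tau\le1$, because $\nabla^2F(0)=I$. The first claim of 3 follows from (2.1). The second follows because, on the ball $\|z-z^*\|\le\|z^*\|$, the matrix $\nabla^2f(z)=\|z\|^4I+4\|z\|^2zz^T-2\mathcal A(z)$ has norm $O(\kappa\|z^*\|^4)$ and Lipschitz constant $O(\kappa\|z^*\|^3)$. □

Regular tensors of type $r$ thus retain the classification and the local strong convexity proved in [3, Theorems 2.1 and 2.2]. The next lemma shows that this structure survives a small perturbation, provided that no critical point comes in from infinity.

**Lemma 2.2 (Stability).** *Let $\mathcal A_0$ be $\tau$-regular with $\|\mathcal A_0\|\le2$, and let $F_0$ and $\mathcal E_0$ be its function and critical set. Let $R,M\ge1$, and assume that $\mathcal E_0$ lies in the ball of radius $R$ about the origin. Suppose that $\mathcal A$ satisfies*

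$$\omega:=\|\mathcal A-\mathcal A_0\|\le\frac{\tau^2}{200R^2},\qquad \|y\|\le R+M\|\nabla F(y)\|\quad\text{for all }y.$$

*Then there is a bijection $\mathcal E_0\to\mathcal E$ that preserves indices, fixes common points, and moves each point by at most $2\omega R^2/\tau$. Moreover, $\mathcal A$ is $\min\{\tau/4,1/(2M)\}$-regular.*

*Proof.* Put $\varrho=\tau/16$. Let $y^0\in\mathcal E_0$ and $J=\nabla^2F_0(y^0)$, so that $\|J^{-1}\|\le1/\tau$. On the closed ball of radius $\varrho$ about $y^0$,

$$\|\nabla^2F-J\|\le4\varrho+2\omega(R+\varrho)\le\tau/2.$$

Hence $y\mapsto y-J^{-1}\nabla F(y)$ is a $\frac12$-contraction there. It moves the center by at most $\omega R^2/\tau$. The ball therefore contains exactly one critical point $y^*$ of $F$, and $\|y^*-y^0\|\le2\omega R^2/\tau<\varrho/2$. This point has the index of $J$, and $\|\nabla F(y)\|\ge\frac\tau2\|y-y^*\|$ throughout the ball. The same argument applied to $F_0$ shows that the centers are more than $\varrho$ apart, so the points $y^*$ are distinct.

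Now let $y$ lie outside all these balls, and put $\xi=\|\nabla F(y)\|$. If $M\xi\ge R$, then $\operatorname{dist}(y,\mathcal E)\le\|y\|\le2M\xi$. Otherwise $\|y\|\le2R$. With $\Delta=\operatorname{dist}(y,\mathcal E_0)>\varrho$, we then have

$$\xi\ge\tau\Delta-4\omega R^2\ge\tau\Delta/2,\qquad \operatorname{dist}(y,\mathcal E)\le2\Delta\le4\xi/\tau.$$

In both cases $\xi>0$, so there are no further critical points. □

Regularity excludes flat regions, and it makes the case $r=1$ easy.

**Theorem 2.3 (One Minimizer).** *Let $\mathcal A$ be $\tau$-regular of type 1, and let $0<\gamma<1$. From an explicit starting point, gradient ascent on the sphere finds a unit vector $u$ with $\mathcal A(u,u,u)\ge(1-\gamma)\|\mathcal A\|$ in $O(n^3\tau^{-2}\gamma^{-2})$ steps.*

*Proof.* Write $p(u)=\mathcal A(u,u,u)$, and let $\mathcal A_{ijl}$ be an entry of largest modulus. By polarization, one of the vectors $\pm e_i\pm e_j\pm e_l$, after normalization, has value $p_0\ge\frac29n^{-3/2}\|\mathcal A\|_F$. Start there.

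The nonzero point of $\mathcal E$ has norm $1/\|\mathcal A\|$. For a unit vector $u$ with $p=p(u)>0$, the error bound at $y=u/p$ gives

$$\|\mathcal A(u,u)-pu\|\ge\tau p\,(1-p/\|\mathcal A\|).$$

The spherical gradient has norm $b=3\|\mathcal A(u,u)-pu\|$. Second derivatives along great circles are at most $9\|\mathcal A\|_F$ in modulus, so a geodesic step of length $b/(9\|\mathcal A\|_F)$ gains at least $b^2/(18\|\mathcal A\|_F)$. Until the target is reached, this gain is at least $(\tau\gamma p_0)^2/(2\|\mathcal A\|_F)$. The bound follows. □

## 3 A second minimizer makes the problem hard

We consider the following task.

> **(P)** Given a tensor of type $r\ge2$ with $\delta>0$, find $z$ such that $f(z)$ is smaller than the second best local minimum value of $f$.

By (2.1), the two best values differ by $\delta\lambda_1^2/2$. Hence any point within relative distance $c\sqrt\delta$ of the global minimizer solves (P). For orthogonal tensors with fixed weights, the method of [3] therefore solves (P) with $O(n)$ gradient evaluations.

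Let $\mathcal O_r(\tau)$ be the class of $\tau$-regular tensors of type $r$ with $\delta\ge\tau$. Algorithms may be randomized, and must succeed with probability at least $2/3$ on each input in the class. Inputs have rational entries of $O(\log n)$ bits. The randomized ETH asserts that, for some $s>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{sm})$.

**Theorem 3.1 (Hardness of Finding the Global Minimizer).** *Fix $r\ge2$.*

1. *For each fixed $\beta>0$, no polynomial time algorithm solves* (P) *on $\mathcal O_r(n^{-\beta})$, unless $\mathrm{NP}=\mathrm{RP}$.*
2. *Under the randomized ETH, there is $c>0$ such that, for every sufficiently small fixed $\tau$, no algorithm solves* (P) *on $\mathcal O_r(\tau)$ in time $O\big(n^{c\tau^{-1/30}}\big)$.*

*Both statements hold even for tensors with exactly $2^r-1$ real eigenvectors up to sign, and with $\frac12\le\|z\|^3\le2$ at every local minimizer $z$.*

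The theorem rests on the following deterministic construction.

**Theorem 3.2 (A Landscape that Lists Cliques).** *There is an absolute constant $c_1>0$ with the following property. Given a graph on $N\ge1$ vertices and a perfect square $k\ge4$, one can construct in time $\operatorname{poly}(N,k)$ a symmetric tensor $\mathcal A$ of dimension $N\le n=O(kN^2)$, with rational entries of $O(\log k)$ bits, such that:*

1. *$\mathcal A$ is $c_1k^{-30}$-regular, $\|\mathcal A\|\le2$, and no real eigenvector has eigenvalue zero.*
2. *The coordinate vector $e_1$ is a local minimizer of $f$.*
3. *The other nonzero critical points of $f$ are one local minimizer $z_K^+$ and one saddle $z_K^-$ of index one for each $k$-clique $K$. Moreover, $\|z_K^+\|^{-6}\le1-3c_1k^{-30}$.*

*Proof.* See Section 4. □

*Proof of Theorem 3.1.* Take a 3-CNF formula with at most one satisfying assignment, and divide its clauses into $k$ groups, some possibly empty. For each group, create a vertex for every assignment to its variables that satisfies its clauses. Join two vertices from different groups when their assignments agree on shared variables. The graph has exactly one $k$-clique if the formula is satisfiable, and none otherwise.

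Apply Theorem 3.2, and take the direct sum with an orthogonal tensor of rank and dimension $r-2$ whose weights are all $\frac12$. Suppose that the formula is satisfiable. By Theorem 2.1, the resulting tensor lies in $\mathcal O_r(c_1k^{-30})$ and has the additional properties stated. Its second best local minimizer is $e_1$. If the formula is unsatisfiable, then $e_1$ is a global minimizer.

Now run an algorithm for (P), stop it at its time bound, and accept if its output satisfies $f(z)<f(e_1)$. This decides satisfiability with one-sided error.

For statement 1, put at most one clause in each group. Add polynomially many isolated vertices so that $n^{-\beta}\le c_1k^{-30}$. Valiant and Vazirani [20] proved that deciding uniquely satisfiable versus unsatisfiable formulas in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$. The usual conversion to 3-CNF preserves the number of solutions, so statement 1 follows.

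For statement 2, Calabro et al. [4] proved that the randomized ETH implies the same hypothesis for formulas with at most one satisfying assignment. The sparsification lemma [11] writes a 3-CNF formula as a disjunction of $2^{s'm}$ formulas with $O(m)$ clauses each, for any fixed $s'>0$ and in time $2^{s'm}\operatorname{poly}(m)$. Each of them again has at most one satisfying assignment. Hence there are $s,\Delta>0$ such that formulas with at most $\Delta m$ clauses and at most one solution cannot be decided in time $O(2^{sm})$.

Let $k$ be the largest square with $c_1k^{-30}\ge\tau$, so that $k=\Theta(\tau^{-1/30})$, and use groups of nearly equal size. Then $N\le k\,8^{\lceil\Delta m/k\rceil}$ and $n=O_{k,r}(2^{6\Delta m/k})$. For small $c$ and small $\tau$, an algorithm with the stated running time would decide the formula in time $O(2^{sm})$, a contradiction. □

Without the uniqueness assumption, Theorem 3.2 also gives a deterministic reduction. It is NP-hard to decide whether a symmetric tensor has more than one real eigenvector up to sign, even when one eigenvector is given.

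In Theorem 3.1 the parameter $\tau$ is small, and the two best minimizers of the hard tensors are close together. The next result has a constant gap, an absolute regularity constant, and nearly orthogonal minimizers. It starts from a noisy rank-one tensor and removes all spurious critical points without using any knowledge of the signal.

**Theorem 3.3 (Nearly Orthogonal Tensors).** *Let $r\ge2$, let $1>\lambda_2\ge\dots\ge\lambda_r>0$, and let $0<\sigma\le10^{-5}\lambda_2^2(1-\lambda_2)$. Suppose that $\mathcal T=u^{\otimes3}+\mathcal W$, where $\|u\|=1$ and $\mathcal W$ is symmetric with $\|\mathcal W\|\le\sigma$. For $y=(x,t_2,\dots,t_r)$, define*

$$\mathcal A(y,y,y)=\mathcal T(x,x,x)+\sum_{i=2}^r\lambda_it_i^3+3\sigma t_2\|x\|^2.$$

*Let $\mathcal A_0$ be the orthogonal tensor with cubic form $\langle u,x\rangle^3+\sum_i\lambda_it_i^3$. Then:*

1. *$\|\mathcal A-\mathcal A_0\|\le3\sigma$. The tensor $\mathcal A$ is $\frac1{16}$-regular of type $r$, with gap $(1-\lambda_2^2)/3+O(\sigma)$. Each point of $\mathcal E$ is within $300\sigma/\lambda_2^2$ of a point of $\mathcal E_0$ with the same index.*
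2. *If $z$ solves* (P) *for $\mathcal A$ and $x$ is the first block of $z/\|z\|$, then $\mathcal T(x,x)/\|\mathcal T(x,x)\|$ is within $8\sigma/\lambda_2^2$ of $u$.*

*Proof.* The norm bound is immediate. For the rest of statement 1, Theorem 2.1 allows us to assume $r=2$. Write $t=t_2$, $\lambda=\lambda_2$ and $\xi=\|\nabla F(y)\|$. The $t$-component of $\nabla F$ is $t-\lambda t^2-\sigma\|x\|^2$. Using $t\le\frac\lambda2t^2+\frac1{2\lambda}$ and $\sigma\le\lambda/2$, we obtain

$$\sigma\|y\|^2\le\xi+\frac1{2\lambda},\qquad \|\nabla F_0(y)\|\le\xi+3\sigma\|y\|^2\le4\xi+\frac3{2\lambda}.$$

The tensor $\mathcal A_0$ is $\frac12$-regular, and the points of $\mathcal E_0$ have norm at most $2/\lambda$. Hence $\|y\|\le5/\lambda+8\xi$. Lemma 2.2, with $R=5/\lambda$ and $M=8$, gives the type, the regularity and the displacement bound.

The point $(0,1/\lambda)$ is critical for both $F$ and $F_0$, so one local minimizer has eigenvalue $\lambda$. The other has eigenvalue $\|\mathcal A\|\in[1-\sigma,1+3\sigma]$, which exceeds $\lambda$. This gives the gap.

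For statement 2, put $v=z/\|z\|$. Minimizing $f$ along the ray through $v$ shows that a solution of (P) has $\mathcal A(v,v,v)>\lambda_2$. On the other hand,

$$\mathcal A(v,v,v)\le\|x\|^2\big(\max\{\langle u,x\rangle,0\}+4\sigma\big)+\lambda_2(1-\|x\|^2).$$

Therefore $\langle u,x\rangle\ge\lambda_2/2$. The claim follows from $\|\mathcal T(x,x)-\langle u,x\rangle^2u\|\le\sigma$. □

In tensor PCA, one observes $\mathcal T=u^{\otimes3}+n^{-b}\mathcal G$, where $\mathcal G$ is the symmetrization of a standard Gaussian tensor. With high probability $\|\mathcal G\|=O(\sqrt n)$ [15]. Polynomial time recovery is known for $b>3/4$ [10] and is conjectured to be impossible for $1/2<b<3/4$. Under this conjecture, Theorem 3.3 shows that (P) is hard for $\frac1{16}$-regular tensors of type $r$ within distance $n^{-\beta}$ of an orthogonal tensor. This holds for any fixed $\beta<1/4$ and any fixed weights as above.

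## 4 Proof of Theorem 3.2

Put

$$\eta=\frac1{3600k^3},\qquad \varepsilon=\frac{c_0}{k^5},\qquad a=1-\varepsilon^4,$$

where $c_0>0$ is a sufficiently small absolute rational constant. All other constants, including those in $O(\cdot)$, are absolute and do not depend on $c_0$. Both $\varepsilon/\eta$ and $\varepsilon/\eta^{3/2}$ are as small as we please. The proof has five steps.

**Step 1.** We construct a quartic that vanishes exactly on the cliques. For $x=(x_0,x')\in\mathbb R^{1+N}$, let

$$D(x)=\sum_{\substack{v\ne v'\\ \text{nonadjacent}}}x_v^2x_{v'}^2+\sum_vx_v^2\big(\sqrt k\,x_v-x_0\big)^2+\big(\|x'\|^2-x_0^2\big)^2,\qquad d=\frac D{4k}.$$

The first sum runs over ordered pairs. Expansion gives

$$4k\|x\|^4-D(x)=\sum_vx_v^2\big(\sqrt k\,x_v+x_0\big)^2+P(x),$$

$$P(x)=(4k-1)\|x\|^4+2x_0^2\|x'\|^2-2k\sum_vx_v^4-\sum_{\substack{v\ne v'\\ \text{nonadjacent}}}x_v^2x_{v'}^2.$$

The polynomial $P$ is a combination of squared monomials with integer coefficients between $0$ and $8k$. Repeat each square according to its coefficient, and recall that $\sqrt k$ is an integer. We obtain a rational quadratic map $Q$, with $O(kN^2)$ components, such that

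$$\|Q(x)\|^2=\|x\|^4-d(x).\tag{4.1}$$

In particular, $0\le d\le1$ on the unit sphere, $\|Q(x)\|\le\|x\|^2$, and the Jacobian satisfies $\|Q'(x)\|\le2\|x\|$.

For each $k$-clique $K$, let $u_K=2^{-1/2}(1,k^{-1/2}\mathbf 1_K)$, and let $Z$ be the set of all the vectors $\pm u_K$. Then $d$ vanishes on $Z$. We claim that

$$d(u)\ge\eta\min\{1,\operatorname{dist}(u,Z)^2\}\qquad\text{for }\|u\|=1,\tag{4.2}$$

where the distance is infinite if $Z$ is empty.

It suffices to treat $u_0\ge0$ and $\chi:=\sqrt{D(u)}<1/(30k)$. The last term of $D$ gives $u_0\ge\frac12$ and $\big|\|u'\|-u_0\big|\le\chi$. Put $b=u_0/\sqrt k$ and $K=\{v:u_v>b/2\}$. Since $|u_v(u_v-b)|\ge\frac b2\operatorname{dist}(u_v,\{0,b\})$, the second term gives $\|u'-b\mathbf 1_K\|\le4\chi$. Consequently,

$$\big|\sqrt{|K|}-\sqrt k\big|\le\frac{5\chi}b<\frac1{3\sqrt k},$$

which forces $|K|=k$. Two nonadjacent vertices of $K$ would give $\chi>b^2/4\ge1/(16k)$, so $K$ is a clique. Finally, $\|u-\sqrt2u_0u_K\|\le4\chi$, and hence $\|u-u_K\|\le8\chi$. This proves (4.2).

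To distinguish $u_K$ from $-u_K$, we use the cubic

$$h(x)=\tfrac32x_0\|x\|^2-x_0^3.$$

On the unit sphere, $h$ has the sign of $u_0$ and $|h|\le1/\sqrt2$. Each $u_K$ attains the maximum $1/\sqrt2$.

**Step 2.** We define the tensor and list its critical points. Let $y=(t,x,w)$, where $t\in\mathbb R$ and $w$ has as many coordinates as $Q$. For $0\le\nu\le1$, define $\mathcal A_\nu$ by

$$\frac13\mathcal A_\nu(y,y,y)=\frac{t^3}3+\frac a2\,t\|x\|^2+\frac a2\langle w,Q(x)\rangle+\varepsilon^3h(x)+\frac\nu2\,t\|w\|^2.$$

Write $\rho=\|x\|$. The three blocks of $\nabla F$ are

$$t-t^2-\frac a2\rho^2-\frac\nu2\|w\|^2,\qquad (1-at)x-\frac a2Q'(x)^Tw-\varepsilon^3\nabla h(x),\qquad (1-\nu t)w-\frac a2Q(x).\tag{4.3}$$

Let $\xi=\|\nabla F(y)\|$. The first block gives $\frac12t^2+\frac a2\rho^2+\frac\nu2\|w\|^2\le\xi+\frac12$. The third then gives $\|w\|\le\xi+\frac a2\rho^2+\frac\nu2(t^2+\|w\|^2)\le2\xi+\frac12$. Thus

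$$\|y\|=O(1+\xi).\tag{4.4}$$

Until Step 5 we take $\nu=0$. Put $s=1-t$. If $\xi\le1$, then $y$ is bounded, and

$$w=\frac a2Q(x)+O(\xi),\qquad s(1-s)=\frac a2\rho^2+O(\xi).\tag{4.5}$$

By (4.1), $Q'(x)^TQ(x)=2\rho^2x-\frac12\nabla d(x)$. Substitute this and (4.5) into the second block of (4.3). The coefficient of $x$ becomes $1-a+as-as(1-s)$, so

$$(\varepsilon^4+as^2)\,x+\frac{a^2}8\nabla d(x)-\varepsilon^3\nabla h(x)=O(\xi).\tag{4.6}$$

Conversely, if (4.5) and (4.6) hold without their error terms, then $y$ is critical.

For $0\le\rho\le4\varepsilon$, let $S(\rho)=\frac12\big(1-\sqrt{1-2a\rho^2}\big)$. This is the smaller root of $S(1-S)=\frac a2\rho^2$. For $0\le\zeta\le4$, set

$$g(\zeta)=1+a\varepsilon^{-4}S(\varepsilon\zeta)^2-\frac{3\zeta}{\sqrt2},\qquad g_0(\zeta)=1+\frac{\zeta^4}4-\frac{3\zeta}{\sqrt2}.$$

Then $g\to g_0$ in $C^1[0,4]$ as $\varepsilon\to0$. The function $g_0$ is strictly convex, positive at $0$ and $2$, and negative at $1$. Hence $g$ has exactly two zeros $\zeta_-<1<\zeta_+$, and

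$$g'(\zeta_-)<0<g'(\zeta_+),\qquad |g(\zeta)|\ge c\operatorname{dist}(\zeta,\{\zeta_-,\zeta_+\}).\tag{4.7}$$

Put $\rho_\pm=\varepsilon\zeta_\pm$ and

$$y_K^\pm=\Big(1-S(\rho_\pm),\ \rho_\pm u_K,\ \frac a2Q(\rho_\pm u_K)\Big).$$

We have $\nabla d(u_K)=0$ and $\nabla h(u_K)=\frac3{\sqrt2}u_K$, so these points are critical. The points $0$ and $(1,0,0)$ are also critical. Let $\mathcal E^*$ be the set of all the points just listed.

**Step 3.** We prove that

$$\operatorname{dist}(y,\mathcal E^*)=O(\xi/\varepsilon^6)\qquad\text{for all }y.\tag{4.8}$$

This shows both that $\mathcal E^*$ is the whole critical set and that the tensor is $c\varepsilon^6$-regular.

If $\xi\ge\varepsilon^6$, then (4.8) follows from (4.4). So assume $\xi<\varepsilon^6$, and write $x=\rho u$ with $\|u\|=1$. The inner product of (4.6) with $u$ is

$$\rho\Big[\varepsilon^4+as^2+\frac{a^2}2\rho^2d(u)-3\varepsilon^3\rho\,h(u)\Big]=O(\xi).\tag{4.9}$$

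We distinguish two cases.

*Case 1: $\rho\le\varepsilon/4$.* The bracket in (4.9) is at least $0.4\,\varepsilon^4$, so $\rho=O(\xi/\varepsilon^4)$. By (4.5), both $\|w\|$ and $\operatorname{dist}(t,\{0,1\})$ are $O(\xi/\varepsilon^4)$. This proves (4.8).

*Case 2: $\rho>\varepsilon/4$.* The bracket is now $O(\xi/\varepsilon)=O(\varepsilon^5)$. Therefore

$$h(u)>0,\qquad as^2+\frac{a^2}2\rho^2d(u)\le3\varepsilon^3\rho.\tag{4.10}$$

By (4.5), $s\ge s(1-s)\ge\rho^2/4$. Together with (4.10), this gives $\rho\le4\varepsilon$, and then $s=O(\varepsilon^2)$ and $d(u)=O(\varepsilon^2)$. Applying (4.5) once more, we get $s=S(\rho)+O(\xi)$.

By (4.2), $u$ is within $O(\varepsilon/\sqrt\eta)$ of $Z$. Since $h(u)>0$, the nearby point is $u_K$, rather than $-u_K$, for some clique $K$. In particular, Case 2 cannot occur if there is no clique. We may write $u=u(\phi)$, where

$$u(\theta)=\cos\theta\,u_K+\sin\theta\,v,\qquad v\perp u_K,\quad\|v\|=1,\qquad 0\le\phi\le\eta/32.$$

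The functions $p(\theta)=d(u(\theta))$ and $q(\theta)=h(u(\theta))$ are trigonometric polynomials of degrees at most 4 and 3, both bounded by 1. Bernstein's inequality gives $|p''|\le16$, $|p'''|\le64$ and $|q''|\le9$. We have $p(0)=p'(0)=q'(0)=0$, and (4.2) gives $p''(0)\ge2\eta$. Hence

$$p'(\phi)\ge2\eta\phi-32\phi^2\ge\eta\phi,\qquad |q'(\phi)|\le9\phi.$$

Take the inner product of (4.6) with the unit tangent vector $\dot u(\phi)$. This yields

$$\rho^2\Big(\frac{a^2}8\rho\eta-9\varepsilon^3\Big)\phi\le O(\xi).$$

The coefficient of $\phi$ is at least $c\varepsilon^3\eta\ge c\varepsilon^4$, so $\phi=O(\xi/\varepsilon^4)$.

We now return to (4.9), using $d(u)=O(\phi^2)$, $h(u)=2^{-1/2}+O(\phi^2)$ and $s=S(\rho)+O(\xi)$. We obtain

$$\varepsilon^4g(\rho/\varepsilon)=O(\xi/\varepsilon+\varepsilon^2\phi)=O(\xi/\varepsilon^2).$$

By (4.7), $\rho=\rho_\pm+O(\xi/\varepsilon^5)$ for one choice of sign. Thus $x=\rho_\pm u_K+O(\xi/\varepsilon^5)$. The formulas for $s$ and $w$ then give $y=y_K^\pm+O(\xi/\varepsilon^5)$, which proves (4.8).

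**Step 4.** We compute the indices and the critical values. At $(1,0,0)$, the Hessian of $F$ is $\operatorname{diag}(-1,\varepsilon^4I,I)$, which has index one.

At $y_K^\pm$, the Hessian in the variables $(t,w)$ is $\operatorname{diag}(1-2t,I)$. It is nonsingular and has index one. Its Schur complement is the Hessian of

$$\Phi(x)=F\Big(1-S(\|x\|),\,x,\,\frac a2Q(x)\Big).$$

So the index of $y_K^\pm$ is one more than the index of $\rho_\pm u_K$ for $\Phi$. The gradient of $\Phi$ is the left side of (4.6) with $s=S(\|x\|)$. Therefore

$$\Phi(\rho u)=\frac16+\int_0^\rho\big(\varepsilon^4+aS(\varrho)^2\big)\varrho\,d\varrho+\frac{a^2}8\rho^4d(u)-\varepsilon^3\rho^3h(u).$$

Consider the Hessian in polar coordinates at $(\rho_\pm,u_K)$. The mixed derivatives vanish, because $u_K$ is critical for both $d$ and $h$ on the sphere. The angular block is positive definite, because $p''(0)\ge2\eta$ in every direction and $u_K$ maximizes $h$. In the radial direction,

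$$\partial_\rho\Phi(\rho u_K)=\varepsilon^4\rho\,g(\rho/\varepsilon).$$

By (4.7), $y_K^+$ has index one and $y_K^-$ has index two. They correspond to a local minimizer of $f$ and a saddle of $f$ of index one.

Finally, $\int_0^1\zeta g_0(\zeta)\,d\zeta=\frac{13}{24}-\frac1{\sqrt2}<-0.16$, and $g<0$ on $[1,\zeta_+)$. By (2.1),

$$\|y_K^+\|^2=6\Phi(\rho_+u_K)=1+6\varepsilon^6\int_0^{\zeta_+}\zeta g(\zeta)\,d\zeta\le1-\frac67\varepsilon^6.\tag{4.11}$$

**Step 5.** We remove the zero eigenvalues. The nonzero points of $\mathcal E^*$ have $t=1-O(\varepsilon^2)$. The spectral norm is the largest eigenvalue, so $\|\mathcal A_0\|\le2$.

Take $\nu=\varepsilon^{13}$ and $\mathcal A=\mathcal A_\nu$. Then $\|\mathcal A-\mathcal A_0\|\le\varepsilon^{13}$. By (4.4) and (4.8), Lemma 2.2 applies with $\tau=c\varepsilon^6$ and absolute constants $R,M$. Thus $\mathcal A$ is $c'\varepsilon^6$-regular, and its critical points are those of $\mathcal A_0$, moved by $O(\varepsilon^7)$ and with the same indices. The point $(1,0,0)$ does not move, and $\|\mathcal A\|\le2$ still holds.

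By (4.11), the perturbed point $y_K^+$ has squared norm at most $1-\varepsilon^6/2$. This squared norm equals $\|z_K^+\|^{-6}$. The first coordinate of $\mathcal A(y,y)$ is $t^2+\frac a2\|x\|^2+\frac\nu2\|w\|^2$, which is positive for $y\ne0$. Hence zero is not an eigenvalue.

Since $\varepsilon^6=c_0^6k^{-30}$, all the assertions of Theorem 3.2 follow. □

## 5 An example for the averaged initialization

The preceding results apply to every algorithm, but their hardness consequences require complexity assumptions. For the iteration (1.2) there is an unconditional example, even closer to an orthogonal tensor.

**Theorem 5.1 (Same Critical Points, Failure of Averaging).** *Let $0<\lambda<1$ and $8/(\lambda n)\le\sigma<\lambda/2$. For $y=(\alpha,t,v)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, set*

$$\mathcal A(y,y,y)=\alpha^3+\lambda t^3+3\sigma t\|v\|^2,\qquad \mathcal A_0=e_1^{\otimes3}+\lambda e_2^{\otimes3}.$$

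*Then $\|\mathcal A-\mathcal A_0\|\le2\sigma$. The functions $f$ for the two tensors have the same critical points with the same indices, and $e_1$ is the global minimizer of both. Nevertheless, for every $L\ge1$ and all step sizes $0\le\mu_j\le\|z_j\|^{-4}$, the iteration (1.2) for $\mathcal A$ satisfies*

$$\inf_{j\ge0}\|z_j-e_1\|\ge\frac1{\sqrt2}$$

*with probability at least $1-\exp(-\lambda\sigma nL/16)$.*

*Proof.* The norm bound is immediate. At a critical point of $F$, we have $t=\lambda t^2+\sigma\|v\|^2$, so $0\le t\le1/\lambda$. Then $(1-2\sigma t)v=0$ forces $v=0$. The Hessian block in $v$ is $(1-2\sigma t)I\succ0$. The statements about critical points now follow from (2.1).

Write $z_j=(\alpha_j,t_j,v_j)$, and let $\omega_i=\sqrt n\,w_i$, which is uniform on the unit sphere. Then $z_0=\frac nL\sum_i\mathcal A(\omega_i,\omega_i)$. Since $\lambda\ge\sigma$,

$$\alpha_0=\frac nL\sum_i\omega_{i1}^2,\qquad t_0\ge\sigma(n-\alpha_0).$$

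Thus $\lambda t_0\ge\alpha_0$ whenever $\alpha_0\le B:=\lambda\sigma n/2$. The even moments of $\sqrt n\,\omega_{i1}$ are at most those of a standard Gaussian, so $\mathbb E\exp(n\omega_{i1}^2/4)\le\sqrt2$. As $B\ge4$,

$$\mathbb P(\alpha_0>B)\le\big(\sqrt2\,e^{-B/4}\big)^L\le e^{-BL/8}.$$

With $\theta_j=1-\mu_j\|z_j\|^4\ge0$, the iteration satisfies

$$\alpha_{j+1}=\theta_j\alpha_j+\mu_j\alpha_j^2,\qquad \lambda t_{j+1}\ge\theta_j(\lambda t_j)+\mu_j(\lambda t_j)^2.$$

It therefore preserves the inequalities $0\le\alpha_j\le\lambda t_j$. The distance from $e_1$ to the half-space $\alpha\le\lambda t$ is $(1+\lambda^2)^{-1/2}\ge1/\sqrt2$. □

The step sizes used in [3] lie in this range. For fixed $\lambda$ and $\sigma=8/(\lambda n)$, the method succeeds on this example with probability at most $e^{-L/2}$.

## 6 Conclusions

The global convergence theorem of [3] depends on the algebraic structure of orthogonal tensors and does not follow from their landscape. For regular tensors, a single nonzero critical point allows efficient gradient ascent. Two local minimizers and one strict saddle already give NP-hardness under randomized reductions, with an inverse polynomial gap and regularity constant.

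Two questions remain. We have not optimized the exponent $1/30$ in Theorem 3.1. Also, our evidence against polynomial time at one fixed value of $\tau$ comes from Theorem 3.3 and the tensor PCA conjecture. It would be interesting to obtain the same conclusion from a worst-case assumption.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, Tensor decompositions for learning latent variable models, J. Mach. Learn. Res., 15 (2014), pp. 2773–2832.

[2] G. Ben Arous, S. Mei, A. Montanari, and M. Nica, The landscape of the spiked tensor model, Comm. Pure Appl. Math., 72 (2019), pp. 2282–2330.

[3] J.-F. Cai, H. Liu, and Y. Wang, Gradient descent for symmetric tensor decomposition, Ann. Appl. Math., 38 (2022), pp. 385–413.

[4] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs, J. Comput. System Sci., 74 (2008), pp. 386–393.

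[5] V. Conitzer and T. Sandholm, New complexity results about Nash equilibria, Games Econom. Behav., 63 (2008), pp. 621–641.

[6] Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson, Benign loss landscapes can coexist with worst-case hardness, arXiv:2609.13057, (2026).

[7] R. Ge, F. Huang, C. Jin, and Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, Conference on Learning Theory, (2015).

[8] A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, J. ACM, 60 (2013), Article 3.

[9] C. J. Hillar and L.-H. Lim, Most tensor problems are NP-hard, J. ACM, 60 (2013), Article 45.

[10] S. B. Hopkins, J. Shi, and D. Steurer, Tensor principal component analysis via sum-of-squares proofs, Conference on Learning Theory, (2015).

[11] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci., 63 (2001), pp. 512–530.

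[12] Y. Krasnov and V. G. Tkachev, Variety of idempotents in nonassociative algebras, in Topics in Clifford Analysis, Birkhäuser, 2019.

[13] J. B. Lasserre, Benign cubic and quartic forms on the sphere, arXiv:2610.31403, (2026).

[14] A. Majumdar, Tensor spectral threshold is $\exists\mathbb R$-hard, arXiv:2605.00917, (2026).

[15] A. Montanari and E. Richard, A statistical model for tensor PCA, Advances in Neural Information Processing Systems, (2014).

[16] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, (2003).

[17] E. Robeva, Orthogonal decomposition of symmetric tensors, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 86–102.

[18] C. Siu, The global topology of orthogonally decomposable tensor landscapes, arXiv:2609.14186, (2026).

[19] R. Tang, Y. Han, and A. R. Zhang, From reverse detection–estimation gaps to computational lower bounds for norm approximation, arXiv:2604.00966, (2026).

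[20] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci., 47 (1986), pp. 85–93.
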